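\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\gb}[2]{\binom{#1}{#2}_{q}}

\begin{document}

\title{The Zero-Error Capacity of Linear Coding Networks with Long Packets, to Within an Exponentially Small Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a noncoherent network that carries, in each time slot, linear combinations of $h$ packets of length $T$ over $\F_q$. Uch\^oa-Filho and N\'obrega expressed the capacity of the associated subspace channel through the rank deficiency distribution, for a memoryless network that acts independently of the packets. We show that, for fixed $q$ and $h$ and all sufficiently large $T$, their formula survives the removal of every probabilistic assumption. Let an adversary who knows the whole codeword choose the transfer matrices, subject only to a given histogram of rank deficiencies. Then, at every block length, the largest rate of a zero-error code differs from the formula by an amount that is exponentially small in $T$. Input matrices of all ranks are allowed, and the result extends to a fixed number of erroneous packets per slot. For long packets we also give codes that do not depend on the histogram, when it converges or when the block length is fixed. For a causal adversary with ergodic rank deficiencies, no erroneous packets and full-rank inputs, the formula is exact for every $T\ge 2h$.
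\end{abstract}

\section{Introduction}
\label{sec1}

When the nodes of a network forward linear combinations of their incoming packets~\cite{Ho}, the sink receives the transmitted matrix multiplied by a transfer matrix. In the noncoherent setting neither terminal knows this matrix. Koetter and Kschischang~\cite{KK} therefore proposed to carry the information in the row space of the transmitted matrix, which the network can only shrink unless it injects erroneous packets.

One line of work treats the transfer matrix as random. It is uniform among the nonsingular matrices in~\cite{SKK10}, and uniform among all matrices in~\cite{Jafari}. Uch\^oa-Filho and N\'obrega~\cite{UN} allowed any distribution $p$ for its rank deficiency. They showed that, when an $h$-dimensional subspace of $\F_q^T$ is sent through a randomly chosen basis, the resulting discrete memoryless channel has capacity
\begin{equation}
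\label{eq_C0}
C_0(p)=\sum_{\rho=0}^{h}p(\rho)\log\frac{\gb{T}{h-\rho}}{\gb{h}{h-\rho}} .
\end{equation}
Inputs of several dimensions were later treated by N\'obrega, Silva and Uch\^oa-Filho~\cite{NSU}, and general transfer matrix distributions by Yang {\em et al.}~\cite{Yang}. Jafari Siavoshani, Yang and Yeung~\cite{AVC} kept the ranks random and let the matrices vary arbitrarily otherwise. In all these works the network acts without seeing the packets, and capacity is approached with vanishing error probability as the block length grows.

A second line of work asks for codes that never fail. Most constructions, for one slot~\cite{SKK08} or for many~\cite{NU10,MK}, are {\em lifted}: every transmitted matrix begins with an identity block. However good the underlying matrix code is, a lifted code stays below (\ref{eq_C0}) by an amount that does not vanish for long packets. This amount, which is less than $1.8$ bits per slot, is the whole advantage of (\ref{eq_C0}) over the use of coding vectors. For a single slot with a fixed deficiency it can be recovered. Blackburn and Etzion~\cite{BE} proved that the packing bound for constant-dimension codes is asymptotically tight, and Keevash, Sah and Sawhney~\cite{KSS} proved that it is attained for large $T$ under divisibility conditions. Those results do not cover deficiencies that change from slot to slot in an order unknown to the source.

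In this paper, we show that for long packets the two lines of work lead to the same formula. The network is an adversary who knows the codeword. It chooses the transfer matrices of $n$ slots, subject only to their deficiencies having histogram $p$, and it may inject $z$ erroneous packets in every slot. Let $M_z(n,p)$ be the largest size of a zero-error code with arbitrary matrices as inputs. Our main result, Theorem~\ref{th_main}, states that for $T\ge T_0(q,h)$,
\[
\Bigl|\frac1n\log M_z(n,p)-C_z(p)\Bigr|\le q^{-aT}
\]
for all $n$, $p$ and $z$. Here $a>0$ depends only on $q$ and $h$, and $C_z$ is (\ref{eq_C0}) with $h-\rho$ replaced by $\max\{h-\rho-2z,0\}$. Some restriction on $T$ is necessary, and so is an error term of order at least $q^{-T}$.

The codes are multilevel codes, a scheme brought to subspace coding in~\cite{NU09}. Two things are needed to make the loss vanish. The first is a chain of nested partitions of the Grassmannian that is nearly optimal at every level. We obtain it from hypergraph edge colorings, in the spirit of the hypergraph argument of~\cite{BE}; its exact counterpart is posed as an open problem in~\cite{KSS}. The second is a family of outer codes that beats the Gilbert--Varshamov bound at all lengths, for which we use Reed--Solomon and modular curve codes.

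Three further results concern a source that is not given the histogram. For long packets, one sequence of codes serves all deficiency sequences whose histograms converge to a distribution of large enough capacity (Theorem~\ref{th_univ}). For $z=0$, fixed $n$ and $T\to\infty$, we find the optimal probability of correct decoding under every joint law of the deficiencies, to within a factor $1-o(1)$ (Theorem~\ref{th_fixed}). Finally, for $z=0$, ergodic deficiencies and full-rank inputs, we find the exact capacity against a causal adversary for every $T>h$ (Theorem~\ref{th_causal}).

Section~\ref{sec2} sets up the model and states the results that we borrow. Section~\ref{sec3} contains our theorems and their proofs. Section~\ref{sec4} discusses the error term and what remains open.

\section{Preliminaries and Notation}
\label{sec2}

Logarithms are to base $2$, and $x^+=\max\{x,0\}$. Random entities are in boldface, and $x^n$ stands for a sequence $(x_1,\ldots,x_n)$. Throughout, $q$ is a prime power and $T>h\ge1$. The constants implied by $O(\cdot)$ depend only on $q$ and $h$, except in the proof of Theorem~\ref{th_causal}.

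\subsection{Linear Coding Networks as a Matrix Channel}

In slot $t$ the source sends $X_t\in\F_q^{h\times T}$ and the sink receives
\begin{equation}
\label{eq_Y}
Y_t=G_tX_t+Z_t ,\qquad \rk Z_t\le z ,
\end{equation}
where $G_t\in\F_q^{h\times h}$ is the transfer matrix and $z\ge 0$ is an integer. The {\em deficiency} of the slot is $\rho_t=h-\rk G_t$. The {\em histogram} of $\rho^n$ is the distribution $p(\rho)=|\{t:\rho_t=\rho\}|/n$.

\begin{definition}
Let $\mathcal R\subseteq\{0,\ldots,h\}^n$. A code $\mathcal C\subseteq(\F_q^{h\times T})^n$ is {\em zero-error for $(\mathcal R,z)$} if no $Y^n$ can arise through (\ref{eq_Y}) from two different codewords, each with some deficiency sequence in $\mathcal R$. Its rate is $\frac1n\log|\mathcal C|$. When $\mathcal R$ is the nonempty set of all sequences with histogram $p$, the largest size of such a code is denoted by $M_z(n,p)$.
\end{definition}

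\subsection{Subspace Coding}

We write $\langle X\rangle$ for the row space of $X$, and $\gb{m}{k}$ for the number of $k$-dimensional subspaces of $\F_q^m$. Let $\X$ be the set of $h$-dimensional subspaces of $\F_q^T$. A {\em constant-dimension code} is a subset of $\X^n$, each subspace being sent through any of its bases. For $0\le k\le h$ and $1\le s\le h$, put
\[
N_k=\frac{\gb{T}{k}}{\gb{h}{k}},\qquad
D_s=\frac{N_s}{N_{s-1}}=\frac{q^{T-s+1}-1}{q^{h-s+1}-1}.
\]
Then $N_0=1$, $N_h=|\X|$ and $q^{T-h}\le D_1\le\cdots\le D_h\le q^T$. By double counting, a $k$-dimensional subspace lies in exactly $N_h/N_k$ members of $\X$. With $k(\rho)=(h-\rho-2z)^+$, we define
\begin{equation}
\label{eq_Cz}
C_z(p)=\sum_{\rho=0}^hp(\rho)\log N_{k(\rho)}=\sum_{s=1}^h(1-\pi_s)\log D_s ,
\end{equation}
where $\pi_s=\sum_{\rho:\,k(\rho)<s}p(\rho)$. For $z=0$ this is (\ref{eq_C0}).

Inclusions and sums of sequences of subspaces are taken slot by slot. The {\em profile} of $V^n$ is the sequence of its dimensions. For $k^n\in\{0,\ldots,h\}^n$, let $N(k^n)=\prod_tN_{k_t}$.

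\begin{definition}
A subset of $\X^n$ is a {\em $k^n$-packing} if no two distinct members $U^n$ and $W^n$ satisfy $\dim(U_t\cap W_t)\ge k_t$ for all~$t$.
\end{definition}

Equivalently, every $V^n$ of profile $k^n$ lies in at most one member. Hence a $k^n$-packing has at most $N(k^n)$ members.

We also need the usual converse for erasure-type channels. Let $z=0$, and let the transfer matrices be independent and uniform among those of ranks $k_1,\ldots,k_n$. For an input of rank $h$, the output in slot $t$ is then uniform among the matrices of rank $k_t$ with row space in $\langle X_t\rangle$. On row spaces, this is the channel of~\cite{UN} conditioned on the ranks. With $M$ equiprobable messages and any encoder with inputs of rank $h$, randomized or not, the probability of correct decoding is at most
\begin{equation}
\label{eq_conv}
\frac1M\sum_{Y^n}\max_{X^n}\Pr(Y^n\mid X^n)=\frac{N(k^n)}{M}.
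\end{equation}

\subsection{Edge Colorings and Erasure Codes}

In a hypergraph, the {\em degree} of a vertex is the number of edges containing it, and the {\em codegree} of two distinct vertices is the number of edges containing both. An edge coloring is {\em proper} if edges of the same color are disjoint. Part (a) below is due to Molloy and Reed~\cite{MR}. Part (b) is the theorem of Pippenger and Spencer~\cite{PS}, in the form given by Kahn~\cite{Kahn}.

\begin{theorem}
\label{th_color}
Let $m\ge2$ be an integer.

(a) There is a constant $c_m$ such that every hypergraph with edges of size $m$, codegrees at most $1$ and degrees at most $\Delta$, where $\Delta\ge2$, has a proper edge coloring with at most $\Delta+c_m\Delta^{1-1/m}\log^4\Delta$ colors.

(b) For every $\eta>0$ there are $\gamma>0$ and $\Delta_0$ such that, for $\Delta\ge\Delta_0$, every hypergraph with edges of size at most $m$, degrees at most $\Delta$ and codegrees at most $\gamma\Delta$ has a proper edge coloring with at most $(1+\eta)\Delta$ colors.
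\end{theorem}

The next statement is the construction of Tsfasman, Vl\u{a}du\c{t} and Zink~\cite{TVZ}. We derive it in a form that holds at every length.

\begin{theorem}
\label{th_ag}
Let $\ell$ be a prime, $n\ge1$ and $0\le d\le n$. There is a linear code of length $n$ over $\F_{\ell^2}$ that has no nonzero word of weight at most $d$ and has codimension at most $d+3n/(\ell-1)$.
\end{theorem}
\begin{IEEEproof}
If $d=n$, take the zero code. If $n\le\ell^2$, take a Reed--Solomon code. Otherwise we use two standard facts~\cite{TVZ,TV}. First, a curve of genus $g$ with at least $n$ rational points gives a linear code of length $n$, distance greater than $d$ and codimension at most $d+g$. Second, for a prime $P\ne\ell$, the modular curve $X_0(P)$ over $\F_{\ell^2}$ has genus at most $(P+1)/12$ and at least $(\ell-1)(P+1)/12$ rational points. Let $x=12n/(\ell-1)>\ell$, and choose a prime $P\in[x,2x]$. The curve has at least $n$ rational points, and its genus is at most $2n/(\ell-1)+1/12\le3n/(\ell-1)$.
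\end{IEEEproof}

We shall also use the fact that the least prime not smaller than $x$ is $x+O(x^{0.525})$~\cite{BHP}.

\section{The Zero-Error Capacity of the Subspace Channel}
\label{sec3}

\subsection{A Given Histogram}

Our aim is to compare $\frac1n\log M_z(n,p)$ with $C_z(p)$. Two examples, both with $z=0$, show what has to be overcome.

\begin{example}
\label{ex_short}
Let $T=3$ and $h=2$, and let every slot have deficiency $1$. Then $C_0=\log\frac{q^2+q+1}{q+1}>\log q$. Any two members of $\X$ share a one-dimensional subspace, so any two inputs of rank $2$ can be confused. All other inputs can be mapped to zero. Hence $M_0(n,p)\le2^n$, and for short packets the zero-error rate can be far below (\ref{eq_C0}).
\end{example}

\begin{example}
Let $q=h=2$, and let half of the slots have deficiency $0$ and half deficiency $1$. For large $T$,
\[
C_0=\tfrac12\log(N_1N_2)=\tfrac32T-\tfrac12\log18+o(1).
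\]
A lifted code has rate at most $\frac32(T-2)$, which is about $0.9$ bits less. In a greedy choice from $\X^n$, each codeword excludes at most $\binom{n}{n/2}(3N_2/N_1)^{n/2}$ sequences. For large $n$ this guarantees only the rate $C_0-1-\frac12\log3$, which is about $1.8$ bits less.
\end{example}

The greedy code pays once for the adversary's choice of the slots, and once for its choice of the subspaces. Theorem~\ref{th_ag} will remove the first loss and Theorem~\ref{th_color} the second. We begin by passing from matrices to packings. The first lemma is a form of the error correction guarantee of~\cite{SK09}.

\begin{lemma}
\label{le_pack}
If a subset of $\X^n$ is a $(k(\rho_1),\ldots,k(\rho_n))$-packing for every $\rho^n\in\mathcal R$, then it is zero-error for $(\mathcal R,z)$.
\end{lemma}
\begin{IEEEproof}
Suppose that two codewords give the same output, so that $G_tX_t+Z_t=G'_tX'_t+Z'_t$ for all $t$. Let $\rho^n\in\mathcal R$ be the deficiencies of the $G_t$. The left kernel of $G_tX_t-G_t'X_t'$ has codimension at most $2z$. The map $y\mapsto yG_tX_t$, which has rank $h-\rho_t$, sends this kernel into $\langle X_t\rangle\cap\langle X'_t\rangle$. So this intersection has dimension at least $k(\rho_t)$ for all $t$, and the two codewords are equal.
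\end{IEEEproof}

The converse applies to inputs of every rank.

\begin{lemma}
\label{le_upper}
For all $n$, $p$ and $z$,
\[
\frac1n\log M_z(n,p)\le\sum_{\rho=0}^h p(\rho)\log\sum_{v=0}^{k(\rho)}\frac{\gb{T}{v}}{\gb{v+h-k(\rho)}{v}} .
\]
\end{lemma}
\begin{IEEEproof}
Consider one slot of deficiency $\rho$, and let $k=k(\rho)$. Call $v=(\rk X-h+k)^+$ the {\em level} of the input $X$. It lies between $0$ and $k$. The number of $v$-dimensional subspaces of $\langle X\rangle$ is $\gb{v+h-k}{v}$, also when $v=0$.

Let $V$ be one of these subspaces, with a basis that depends only on $V$. The left kernel of $X$ has dimension $h-\rk X\ge k-v$. Take $v$ row vectors that $X$ maps to the basis of $V$, and $k-v$ independent vectors of the left kernel. These $k$ vectors are independent, so they are the first rows of a nonsingular matrix $P$. The first $k$ rows of $PX$ then depend only on $V$.

Suppose that $X'$ also has level $v$ and that $V\subseteq\langle X'\rangle$, and define $P'$ in the same way. Let $E$ be the diagonal matrix with $h-\rho$ ones followed by zeros. Then $EPX-EP'X'$ has at most $h-\rho-k\le2z$ nonzero rows, so it equals $Z'-Z$ for some $Z$ and $Z'$ of rank at most $z$. Thus $X$ and $X'$ have a common output, with transfer matrices $EP$ and $EP'$ of deficiency $\rho$.

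Now fix $\rho^n$ with histogram $p$, and consider the words of a zero-error code that have a given sequence $v^n$ of levels. By the above, no $V^n$ of profile $v^n$ lies in the row spaces of two of them. Their number is therefore at most
\[
\prod_{t=1}^n\frac{\gb{T}{v_t}}{\gb{v_t+h-k(\rho_t)}{v_t}} .
\]
Summing over $v^n$ gives the claim.
\end{IEEEproof}

For the construction, we attach $h$ labels to every subspace in $\X$. A $k$-dimensional part of the subspace, together with the last $h-k$ labels, will identify it. Put
\[
\kappa=\gb{h}{\lfloor h/2\rfloor},\qquad \delta=q^{-T/(\kappa+4)} .
\]

\begin{lemma}
\label{le_label}
There are a constant $c=c(q,h)>0$ and maps $\lambda_1,\ldots,\lambda_h$ on $\X$ such that $\lambda_s$ takes at most
\[
\chi_s=D_s+cD_s^{1-1/\kappa}\log^4D_s
\]
values, and such that the following holds for $0\le k\le h$:

$(P_k)$ if $\dim(U\cap W)\ge k$ and $\lambda_s(U)=\lambda_s(W)$ for all $s>k$, then $U=W$.
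\end{lemma}
\begin{IEEEproof}
Property $(P_h)$ is trivial. Suppose that $\lambda_{s+1},\ldots,\lambda_h$ have been defined and that $(P_s)$ holds. We define $\lambda_s$ separately on each class $\mathcal B\subseteq\X$ on which these maps take given values, using the same set of labels for all classes. By $(P_s)$, an $s$-dimensional subspace lies in at most one member of $\mathcal B$.

If $s=1$, then $|\mathcal B|\le N_1=D_1$. We give the members of $\mathcal B$ distinct labels, and $(P_0)$ follows.

If $s\ge2$, form the hypergraph whose vertices are the $(s-1)$-dimensional subspaces of $\F_q^T$. Each $U\in\mathcal B$ contributes the edge consisting of its $(s-1)$-dimensional subspaces. The edges have size $\gb{h}{s-1}$, which lies between $3$ and $\kappa$. Two distinct vertices span a space of dimension at least $s$, so all codegrees are at most $1$.

A vertex $V$ lies in $(q^{T-s+1}-1)/(q-1)$ subspaces of dimension $s$. Every member of $\mathcal B$ that contains $V$ contains $(q^{h-s+1}-1)/(q-1)$ of them, and no two members contain the same one. Hence all degrees are at most $D_s$. Let $\lambda_s$ be the coloring given by Theorem~\ref{th_color}(a). Two members of $\mathcal B$ with the same color share no $(s-1)$-dimensional subspace, which is $(P_{s-1})$.
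\end{IEEEproof}

Next we protect each label by its own erasure code.

\begin{lemma}
\label{le_syn}
There is $T_0=T_0(q,h)$ such that the following holds for $T\ge T_0$. For every $n$ and all $d_1,\ldots,d_h\in\{0,\ldots,n\}$, there is a map $\sigma$ on $\X^n$ with
\begin{equation}
\label{eq_S}
\log|\sigma(\X^n)|\le\sum_{s=1}^hd_s\log D_s+n\delta ,
\end{equation}
each fiber of which is a $k^n$-packing for every $k^n$ such that
\begin{equation}
\label{eq_d}
|\{t:k_t<s\}|\le d_s,\qquad s=1,\ldots,h .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\ell_s$ be the least prime with $\ell_s^2\ge\chi_s$, and regard the values of $\lambda_s$ as distinct elements of $\F_{\ell_s^2}$. Let $\mathcal O_s$ be the code of Theorem~\ref{th_ag} for $\ell_s$ and $d_s$. Define $\sigma(U^n)$ to be the list of cosets
\[
(\lambda_s(U_1),\ldots,\lambda_s(U_n))+\mathcal O_s,\qquad s=1,\ldots,h .
\]

Suppose that $\sigma(U^n)=\sigma(W^n)$ and that $\dim(U_t\cap W_t)\ge k_t$ for all $t$, where $k^n$ satisfies (\ref{eq_d}). We show, for $s=h,\ldots,1$ in turn, that $\lambda_s(U_t)=\lambda_s(W_t)$ for all $t$. Assume this for all indices larger than $s$. By $(P_s)$, we have $U_t=W_t$ in every slot with $k_t\ge s$. The two words of labels $\lambda_s$ therefore differ in at most $d_s$ positions. Their difference lies in $\mathcal O_s$, so it is zero. In the end all labels agree, and $(P_0)$ gives $U^n=W^n$.

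It remains to count the values of $\sigma$. Since $d_s\le n$ and $\ell_s^2\ge D_s$,
\begin{align*}
\log|\sigma(\X^n)|&\le\sum_s\Bigl(d_s+\frac{3n}{\ell_s-1}\Bigr)\log\ell_s^2\\
&\le\sum_sd_s\log D_s+n\sum_s\Bigl(\log\frac{\ell_s^2}{D_s}+\frac{6\log\ell_s}{\ell_s-1}\Bigr).
\end{align*}
From $q^{T-h}\le D_s\le q^T$ and the bound on prime gaps, we get
\begin{gather*}
\log\frac{\chi_s}{D_s}=O(T^4q^{-T/\kappa}),\qquad
\log\frac{\ell_s^2}{\chi_s}=O(q^{-0.23T}),\\
\frac{\log\ell_s}{\ell_s-1}=O(Tq^{-T/2}).
\end{gather*}
These bounds do not involve $n$ or the $d_s$. Since $1/(\kappa+4)$ is smaller than both $1/\kappa$ and $0.23$, the last sum over $s$ is at most $\delta$ for large $T$.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}
\label{th_main}
There is $T_0=T_0(q,h)$ such that, for every $T\ge T_0$, every block length $n\ge1$, every histogram $p$ of $n$ deficiencies and every $z\ge0$,
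\[
\Bigl|\frac1n\log M_z(n,p)-C_z(p)\Bigr|\le q^{-T/(\kappa+4)} .
\]
The lower bound on $M_z(n,p)$ is met by a constant-dimension code.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{le_syn} with $d_s=n\pi_s$, and take a largest fiber of $\sigma$. Every $\rho^n$ with histogram $p$ gives a profile $k_t=k(\rho_t)$ that satisfies (\ref{eq_d}). So the fiber is a zero-error code by Lemma~\ref{le_pack}. By (\ref{eq_S}) and (\ref{eq_Cz}), its rate is at least
\[
\log N_h-\sum_s\pi_s\log D_s-\delta=C_z(p)-\delta .
\]

For the upper bound, consider the inner sum in Lemma~\ref{le_upper}, with $k=k(\rho)$. Its term $v=k$ is $N_k\ge q^{(T-h)k}$. The other terms, if there are any, add up to $O(q^{T(k-1)})$. The sum is thus $N_k(1+O(q^{-T}))$, and $\frac1n\log M_z(n,p)\le C_z(p)+O(q^{-T})$. The last term is at most $\delta$ after $T_0$ is enlarged.
\end{IEEEproof}

Since (\ref{eq_d}) is an inequality, the same code remains zero-error if some of the deficiencies are lowered.

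\subsection{An Unknown Histogram}

The code of Theorem~\ref{th_main} is designed for $p$. If the histogram converges, the source needs only a lower bound on the number $C_z(p)$. The proof links the maps of Lemma~\ref{le_syn} across blocks. This chaining idea is due to Gargano, K\"orner and Vaccaro~\cite{GKV}.

\begin{theorem}
\label{th_univ}
Let $T\ge T_0$ and $z\ge0$, and let $R,\epsilon>0$ satisfy $R+\delta+2\epsilon\le\log N_h$. For all multiples $n$ of some integer, there are a set $\mathcal R_n$ and a constant-dimension code of rate at least $R$ that is zero-error for $(\mathcal R_n,z)$, with the following property. If the histograms of the prefixes of a sequence $\rho_1,\rho_2,\ldots$ converge to a distribution $p$ with $C_z(p)\ge R+\delta+2\epsilon$, then $\rho^n\in\mathcal R_n$ for all sufficiently large such $n$.
\end{theorem}
\begin{IEEEproof}
Fix an integer $J\ge(\log N_h)/\epsilon$. Let $\mathcal A$ be the set of all $\alpha\in\{0,1/J,\ldots,1\}^h$ such that
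\[
\sum_s(1-\alpha_s)\log D_s\ge R+\delta+\epsilon ,
\]
and let $K=|\mathcal A|\ge1$. Let $b$ be a multiple of $J$, and put $S=\lfloor N_h^b2^{-b(R+\epsilon)}\rfloor$. For each $\alpha\in\mathcal A$, Lemma~\ref{le_syn} with length $b$ and $d_s=\alpha_sb$ gives a map with at most $S$ values. We write it as $\sigma_\alpha:\X^b\to\mathbb Z/S\mathbb Z$.

Let $\Omega_m$ be the set of vectors of nonnegative integers, indexed by $\mathcal A$, with sum $m$. Call $x\in\Omega_m$ a {\em boundary point} if one of its coordinates is zero. The fraction $\beta$ of boundary points is at most $K(K-1)/(m+K-1)$. Fix $m\ge1$, independently of $b$, so that $\beta\log N_h\le\epsilon$.

Split $n=b|\Omega_m|$ slots into consecutive blocks of length $b$, indexed by $\Omega_m$. Write $U[x]\in\X^b$ for block $x$ of $U^n$. Our code consists of the sequences with prescribed boundary blocks and prescribed values of the checks
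\begin{equation}
\label{eq_check}
\sum_{\alpha\in\mathcal A}\sigma_\alpha\bigl(U[w+1_\alpha]\bigr),\qquad w\in\Omega_{m-1},
\end{equation}
where $1_\alpha$ is a unit vector. There are at most $|\Omega_m|$ checks. For their most frequent list of values, the rate is at least $(1-\beta)\log N_h-\frac1b\log S\ge R$.

Let $\mathcal R_n$ consist of the $\rho^n$ for which some $\alpha\in\mathcal A$ has the following property: for every $s$, every block contains at most $\alpha_sb$ slots with $k(\rho_t)<s$. Take such $\rho^n$ and $\alpha$, and codewords with $\dim(U_t\cap W_t)\ge k(\rho_t)$ for all $t$. We show that $U[x]=W[x]$ by induction on the coordinate $x_\alpha$. If $x_\alpha=0$, the block is prescribed. Otherwise consider (\ref{eq_check}) with $w=x-1_\alpha$. Every block in it other than $x$ has coordinate $x_\alpha-1$, so it is the same in both codewords. Hence $\sigma_\alpha(U[x])=\sigma_\alpha(W[x])$, and Lemma~\ref{le_syn} gives $U[x]=W[x]$. By Lemma~\ref{le_pack}, the code is zero-error for $(\mathcal R_n,z)$.

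Finally, let $p$ be as in the statement, and put $\alpha_s=\min\{1,(\lfloor J\pi_s\rfloor+1)/J\}$. Then $\alpha_s\le\pi_s+1/J$, so $\alpha\in\mathcal A$ by (\ref{eq_Cz}). Moreover, either $\alpha_s=1$ or $\alpha_s>\pi_s$. The number of blocks is fixed, so the histogram of each block tends to $p$ as $b\to\infty$. Hence $\rho^n\in\mathcal R_n$ for large $b$.
\end{IEEEproof}

For a fixed block length, no regularity of the deficiencies is needed. One list of codewords is then nearly optimal for all profiles at once.

\begin{theorem}
\label{th_fixed}
Fix $q$, $h$, $n$ and $0<\epsilon<1$. For all sufficiently large $T$ there is a list of distinct elements of $\X^n$ such that, for every $k^n$, the list has at least $\lceil(1-\epsilon)N(k^n)\rceil$ entries and its initial segment of that length is a $k^n$-packing.

Consequently, for $z=0$ and any number $M$ of equiprobable messages, there are an encoder with inputs of rank $h$ and a decoder with the following property. For every law of $\boldsymbol\rho^n$ independent of the message, and however the transfer matrices with these deficiencies are chosen, the probability of correct decoding is at least
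\[
(1-\epsilon)\,\mathbb E\min\Bigl\{1,\frac1M\prod_{t=1}^nN_{h-\boldsymbol\rho_t}\Bigr\}.
\]
\end{theorem}

By (\ref{eq_conv}), no encoder with inputs of rank $h$ exceeds this expectation, even if the transfer matrices are uniform given their ranks.

\begin{IEEEproof}
Let $\Delta=N_h^n$. Form a hypergraph whose vertices are the integers $1,\ldots,\Delta$ and the sequences $V^n$ with nonzero profile in $\{0,\ldots,h\}^n$. Each pair $(i,U^n)$, with $1\le i\le\Delta$ and $U^n\in\X^n$, gives an edge. It consists of $i$ and of all vertices $V^n\subseteq U^n$ whose profile $k^n$ satisfies $N(k^n)\ge i$. The edge contains $i$ and $U^n$, so different pairs give different edges. The edge sizes are bounded in terms of $q$, $h$ and $n$.

An integer has degree exactly $\Delta$. A vertex $V^n$ of profile $k^n$ has degree $\lfloor N(k^n)\rfloor\Delta/N(k^n)\le\Delta$. Two integers have codegree zero. An integer and $V^n$ have codegree at most $\Delta/N(k^n)\le q^{h-T}\Delta$.

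Now take two distinct sequences, of profiles $k^n$ and $j^n$, and let $u^n$ be the profile of their sum. If some $u_t$ exceeds $h$, their codegree is zero. Otherwise it is at most
\[
\min\{N(k^n),N(j^n)\}\,\frac{\Delta}{N(u^n)}\le q^{h-T}\Delta ,
\]
because the sum properly contains one of the two sequences and every $D_s$ is at least $q^{T-h}$.

Let $\eta=\epsilon/(2(h+1)^n)$. For large $T$, Theorem~\ref{th_color}(b) gives a proper coloring with at most $(1+\eta)\Delta$ colors. Each integer is covered by exactly $\Delta$ color classes, so a uniformly chosen class misses it with probability at most $\eta$. For each nonzero $k^n$, consider the fraction of the integers up to $N(k^n)$ that the class misses. The sum of these fractions has expectation at most $\epsilon/2$. Fix a class for which the sum is at most $\epsilon/2$.

List the sequences $U^n$ of this class in increasing order of $i$. For nonzero $k^n$, those with $i\le N(k^n)$ form an initial segment. Its length is at least $(1-\epsilon/2)\lfloor N(k^n)\rfloor$, which is at least $(1-\epsilon)N(k^n)$ for large $T$. The segment is a $k^n$-packing because the edges are disjoint. For the zero profile, the claim is only that the list is nonempty.

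To obtain the code, send message $i$ as the $i$-th entry of the list, or arbitrarily if the list is shorter. The sink reads $k_t=h-\rho_t$ from the received ranks. Among the first $\min\{M,\lceil(1-\epsilon)N(k^n)\rceil\}$ entries, it looks for one that contains the received row spaces. There is at most one, so each of these messages is always decoded correctly. Averaging over the message and over $\boldsymbol\rho^n$ gives the bound.
\end{IEEEproof}

This also determines the asymptotic size of the constant-dimension multishot codes considered in~\cite{NU10,MK}. The case $n=1$ is the theorem of Blackburn and Etzion~\cite{BE}.

\begin{corollary}
Fix $q$, $h$, $n$ and $1\le d\le nh$, and write $nh-d+1=un+v$ with $0\le v<n$. As $T\to\infty$, the largest subset of $\X^n$ whose distinct members satisfy $\sum_t(h-\dim(U_t\cap W_t))\ge d$ has size
\[
(1-o(1))\,N_u^{\,n-v}N_{u+1}^{\,v},
\]
where the last factor is omitted if $v=0$.
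\end{corollary}
\begin{IEEEproof}
The condition says that the set is a $k^n$-packing whenever $\sum_tk_t=nh-d+1$. By the packing bound and Theorem~\ref{th_fixed}, the largest size is $(1-o(1))\min N(k^n)$, the minimum being over these profiles. Since $D_s$ is nondecreasing in $s$, the minimum is attained when the $k_t$ differ by at most one.
\end{IEEEproof}

\subsection{Causal Networks}

The error term and the need for long packets disappear if the network cannot look ahead and a vanishing error probability is accepted. Let $z=0$. The encoder sends matrices of rank $h$ and may use private randomness, as in~\cite{UN}. The deficiencies form a stationary ergodic process with marginal $p$, independent of the message and of that randomness. A {\em causal network} chooses $G_t$, of the prescribed deficiency, knowing the code, the message, all the deficiencies and $X_1,\ldots,X_t$. A rate is achievable if the average error probability can be made to vanish uniformly over all causal networks. The proof below uses list decoding followed by hashing, as in~\cite{Elias,Langberg}.

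\begin{theorem}
\label{th_causal}
For every $T>h$, the capacity of this model is $C_0(p)$ if $p(\rho)>0$ for some $\rho<\min\{h,T-h\}$, and it is zero otherwise. In particular, it is $C_0(p)$ whenever $T\ge2h$.
\end{theorem}
\begin{IEEEproof}
By the ergodic theorem, $\frac1n\sum_t\log N_{h-\boldsymbol\rho_t}\to C_0(p)$. Hence (\ref{eq_conv}) shows that no larger rate is achievable.

Suppose that all deficiencies are at least $\min\{h,T-h\}$. Then any two members of $\X$ share a subspace of dimension $h-\rho_t$. The network runs the encoder on an independent message, obtaining $X'_1,X'_2,\ldots$, and outputs a uniform matrix of rank $h-\rho_t$ with row space in $\langle X_t\rangle\cap\langle X'_t\rangle$. As $X_t$ has rank $h$, this output equals $G_tX_t$ for some $G_t$ of deficiency $\rho_t$. The two messages play symmetric roles, so with $M$ messages the probability of correct decoding is at most $(1+1/M)/2$. The capacity is therefore zero. If $T\ge2h$, this case means that $p(h)=1$, and then $C_0(p)=0$ as well.

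In the remaining case, let $R,\epsilon>0$ with $R+\epsilon<C_0(p)$. Draw $M=\lceil2^{nR}\rceil$ codewords independently and uniformly from $\X^n$. If $V^n$ has a profile with $N(k^n)\ge2^{n(R+\epsilon)}$, the probability that it lies in $L$ or more codewords is at most $(2\cdot2^{-n\epsilon})^L$. There are only exponentially many $V^n$. So, for a suitable constant $L$ and large $n$, some code has fewer than $L$ codewords containing each such $V^n$. Using it in the first $n$ slots leaves the sink, with probability tending to one, with fewer than $L$ candidates, the true message among them.

Regard the messages as the integers $1,\ldots,M$. The source now draws one of the first $n^2$ primes uniformly, and forms a tag of $O(\log n)$ bits from the prime and the residue of the message modulo it. By causality, the list of candidates is independent of the prime. A difference of two distinct messages has at most $\log M$ prime factors. Hence the tag fails to single out the message with probability at most $L(\log M)/n^2$, which tends to zero.

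The tag is encoded with a binary linear code of length $\lceil\sqrt n\rceil$, and each code bit is sent as one of two members of $\X$ that meet in dimension $(2h-T)^+$. In a slot with $\rho_t<\min\{h,T-h\}$, the received space lies in only one of the two, so the bit is delivered. With probability tending to one, the number $g$ of such slots is at least a fixed positive multiple of $\sqrt n$. For a uniformly random generator matrix, these slots fail to determine the tag with probability at most $2^{O(\log n)-g}$. This event does not depend on the choices of the network, so a suitable generator matrix can be fixed by averaging. The overall rate tends to $R$.
\end{IEEEproof}

\section{Conclusion and Final Comments}
\label{sec4}

We have shown that, for fixed $q$ and $h$ and long packets, the capacity formula of~\cite{UN} gives the zero-error rate at every block length, up to an exponentially small term, when only the histogram of the deficiencies is known. We close with three comments.
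\begin{enumerate}
\item It was asked in~\cite{UN} whether subspace coding suffices for a network of unknown topology, and inputs of several dimensions and erroneous packets were left for later work. In the worst-case model studied here, Theorem~\ref{th_main} shows that for $T\ge T_0$ constant-dimension codes come within $2\delta$ of the best matrix codes, with or without erroneous packets.

\item The error term cannot be dropped. If $z=0$ and all deficiencies are zero, every row space can be used, and the best rate is $\log\sum_{v\le h}\gb{T}{v}$. This exceeds $C_0$ by an amount of order $q^{-T}$. In the other direction, let $h=1$, $z=0$ and $0<p(1)<1$. Zero-error constant-dimension codes are then codes over $N_1$ letters with Hamming distance greater than $np(1)$. By the Plotkin bound, their limiting rate is at most $(1-\frac{N_1}{N_1-1}p(1))^+\log N_1$, which is less than $C_0$.

\item Our exponent $1/(\kappa+4)$ deteriorates quickly as $q$ and $h$ grow, we have not estimated $T_0$, and the labels of Lemma~\ref{le_label} are not explicit.
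\end{enumerate}

We do not know whether Theorems~\ref{th_main} and~\ref{th_fixed} have a common extension. This would be a single code of rate $R$ that is zero-error for all $\rho^n$ whose histogram satisfies $C_z(p)\ge R+o(1)$, where the last term tends to zero as $T\to\infty$, uniformly in $n$.

\begin{thebibliography}{99}

\bibitem{Ho}
T.~Ho, M.~M\'edard, R.~Koetter, D.~R. Karger, M.~Effros, J.~Shi, and B.~Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, 2006.

\bibitem{KK}
R.~Koetter and F.~R. Kschischang, ``Coding for errors and erasures in random network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, 2008.

\bibitem{SKK10}
D.~Silva, F.~R. Kschischang, and R.~K\"otter, ``Communication over finite-field matrix channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~3, 2010.

\bibitem{Jafari}
M.~Jafari Siavoshani, S.~Mohajer, C.~Fragouli, and S.~N. Diggavi, ``On the capacity of noncoherent network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, 2011.

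\bibitem{UN}
B.~F. Uch\^oa-Filho and R.~W. N\'obrega, ``The capacity of random linear coding networks as subspace channels,'' arXiv:1001.1021, 2010.

\bibitem{NSU}
R.~W. N\'obrega, D.~Silva, and B.~F. Uch\^oa-Filho, ``On the capacity of multiplicative finite-field matrix channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~8, 2013.

\bibitem{Yang}
S.~Yang, S.-W. Ho, J.~Meng, and E.-H. Yang, ``Capacity analysis of linear operator channels over finite fields,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014.

\bibitem{AVC}
M.~Jafari Siavoshani, S.~Yang, and R.~W. Yeung, ``Non-coherent network coding: An arbitrarily varying channel approach,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2012.

\bibitem{SKK08}
D.~Silva, F.~R. Kschischang, and R.~Koetter, ``A rank-metric approach to error control in random network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~9, 2008.

\bibitem{NU10}
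R.~W. N\'obrega and B.~F. Uch\^oa-Filho, ``Multishot codes for network coding using rank-metric codes,'' in \emph{Proc. IEEE Int. Workshop on Wireless Network Coding}, 2010.

\bibitem{MK}
U.~Mart\'{\i}nez-Pe\~nas and F.~R. Kschischang, ``Reliable and secure multishot network coding using linearized Reed--Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~8, 2019.

\bibitem{BE}
S.~R. Blackburn and T.~Etzion, ``The asymptotic behavior of Grassmannian codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~10, 2012.

\bibitem{KSS}
P.~Keevash, A.~Sah, and M.~Sawhney, ``The existence of subspace designs,'' arXiv:2212.00870, 2022.

\bibitem{NU09}
R.~W. N\'obrega and B.~F. Uch\^oa-Filho, ``Multishot codes for network coding: Bounds and a multilevel construction,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009.

\bibitem{MR}
M.~Molloy and B.~Reed, ``Near-optimal list colorings,'' \emph{Random Structures \& Algorithms}, vol.~17, 2000.

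\bibitem{PS}
N.~Pippenger and J.~Spencer, ``Asymptotic behavior of the chromatic index for hypergraphs,'' \emph{J. Combin. Theory Ser. A}, vol.~51, 1989.

\bibitem{Kahn}
J.~Kahn, ``Asymptotically good list-colorings,'' \emph{J. Combin. Theory Ser. A}, vol.~73, 1996.

\bibitem{TVZ}
M.~A. Tsfasman, S.~G. Vl\u{a}du\c{t}, and T.~Zink, ``Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound,'' \emph{Math. Nachr.}, vol.~109, 1982.

\bibitem{TV}
M.~A. Tsfasman and S.~G. Vl\u{a}du\c{t}, \emph{Algebraic-Geometric Codes}. Dordrecht: Kluwer, 1991.

\bibitem{BHP}
R.~C. Baker, G.~Harman, and J.~Pintz, ``The difference between consecutive primes, II,'' \emph{Proc. London Math. Soc.}, vol.~83, 2001.

\bibitem{SK09}
D.~Silva and F.~R. Kschischang, ``On metrics for error correction in network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~12, 2009.

\bibitem{GKV}
L.~Gargano, J.~K\"orner, and U.~Vaccaro, ``Capacities: From information theory to extremal set theory,'' \emph{J. Combin. Theory Ser. A}, vol.~68, 1994.

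\bibitem{Elias}
P.~Elias, ``Zero error capacity under list decoding,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~5, 1988.

\bibitem{Langberg}
M.~Langberg, ``Private codes or succinct random codes that are (almost) perfect,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2004.

\end{thebibliography}

\end{document}
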